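\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\title{The Polynomial-Time Precision/Coverage Tradeoff for Halfspaces\\ with Bounded Label Noise, under Subexponential LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discarding weakly labeled examples can make the remaining labels much more accurate, while correcting the labels often helps little. We determine how much either operation can guarantee in polynomial time. We assume that the true binary label is a halfspace in some representation, and that the weak label errs with an input-dependent probability of at most $\eta<1/2$. Let $r=\eta/(1-\eta)$ be the error odds. Selection can keep more than a $1-\eta$ fraction of the data and reduce the error odds to $r^2$. Relabeling all the data can reach error $r/2$, and an end model can reach error $\min\{r,1/2\}$. Assuming subexponential hardness of Learning with Errors (LWE), these three values, and the whole precision/coverage curve that we give, are optimal in the worst case. They remain optimal with $d^{0.99}$ adaptively chosen true labels in dimension $d$, although unlimited computation would make all the errors vanish. The results follow from a general characterization that covers several dependent labeling functions and arbitrary losses, under a separation condition on the noise model.
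\end{abstract}

\section{Introduction}

Weak supervision replaces hand labels with the output of cheap, imperfect rules \cite{ratner}. Lang, Vijayaraghavan and Sontag \cite{lang} found that a pretrained representation can be used to pick out a subset on which these labels are far more accurate than on the full data. Using the same representation to \emph{correct} the labels mostly failed. They described their findings as a tradeoff between the precision of the labels and the coverage of the subset.

Their theorem bounds the error of an end model once the precision and coverage are given. It leaves open which pairs of precision and coverage can be attained, and why discarding should be easier than correcting. It also assumes that the labeling errors are independent of the representation given the class. For linearly separable classes, that assumption removes the first two questions in the large-sample limit, because the true labels can then be recovered in polynomial time \cite{bfkv,bm}.

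We keep linear separability and let the errors depend on the input. With one weak label whose error probability is at most $\eta$ everywhere, we obtain the following optimal worst-case guarantees for polynomial-time procedures. The upper bounds are unconditional, and the lower bounds assume subexponential hardness of LWE. All errors are measured against the \emph{true} label, up to an arbitrarily small additive constant.

\begin{center}
\begin{tabular}{lcc}
\toprule
Task & Optimal error, $r=\eta/(1-\eta)$ & At $\eta=10\%$\\
\midrule
Train an end model & $\min\{r,1/2\}$ & $11.1\%$\\
Relabel the whole training set & $r/2$ & $5.6\%$\\
Select a subset, coverage up to $(1-\eta)(1+r^2)$ & $r^2/(1+r^2)$ & $1.2\%$\\
\bottomrule
\end{tabular}
\end{center}

For small $\eta$, relabeling gains a factor of about two and selection gains a factor of about $1/\eta$. At $\eta=10\%$ the best precision is available at $91\%$ coverage, and no smaller constant coverage improves it. In this setting the tradeoff is entirely computational: an unbounded procedure can correct almost every label from polynomially many examples.

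These statements are instances of Theorem~\ref{thm:general}. Suppose the noise model satisfies a separation condition that we call regularity. Then one can efficiently find a classifier whose two predicted classes obey, \emph{on average}, the constraints that the true classes obey at every input. Under LWE, one cannot in the worst case learn anything more about the label of a typical example. The best efficient guarantee for each loss is therefore the value of a finite-dimensional game.

\section{Background}\label{sec:background}

An example is a triple $(X,Y,Z)$. The representation $X\in\R^d$ has an arbitrary distribution and $b$-bit coordinates. The true label is $Y=\sign\ip{w}{X}\in\{\pm1\}$ for an unknown $w$. The weak signal $Z$ lies in a fixed finite set $\cZ$. It may be a single pseudolabel or the vector of all labeling function outputs. Labeling functions that are deterministic in the raw input can be random given $X$, since a representation loses information.

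A \emph{noise model} is a pair $C_+,C_-$ of disjoint, nonempty, closed convex sets of distributions on $\cZ$. An \emph{instance} of the model is a distribution as above such that, almost surely, the law of $Z$ given $X$ belongs to $C_Y$. The model is fixed and known. The dependence of this law on $X$ is arbitrary and unknown. Conditional independence, as in \cite{lang}, is the case where both sets are single points. Our basic example is \emph{$\eta$-bounded} (Massart) noise:
\[
\cZ=\{\pm1\},\qquad \P[Z\ne Y\mid X]\le\eta,\qquad 0<\eta<1/2.
\]
If a label model abstains, this condition can be applied to the covered examples.

A \emph{procedure} receives $N$ independent training pairs $(X,Z)$ and $N$ further independent \emph{target} examples, where $d\le N\le\poly(d,b)$. It assigns each target an action $A$ from a fixed finite set. In \emph{curation} it sees $(X,Z)$ for every target, and in \emph{prediction} it sees only $X$. An action may depend on all the data, so nearest-neighbor methods such as the cut statistic \cite{muhlenbach} are included. The \emph{outcome law} is the law of $(Y,Z,A)$ at a uniformly random target.

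Usually the actions are the two labels and ``discard''. The \emph{coverage} is then $\P[A\ne\text{discard}]$ and the \emph{error} is $\P[A\ne Y\mid A\ne\text{discard}]$. \emph{Selection} either keeps the weak label or discards the example. \emph{Relabeling} is curation at coverage one. An \emph{end model} performs prediction at coverage one; it may be randomized and need not be linear.

\paragraph{Related Work.}
Filtering by agreement with a trained classifier goes back at least to Brodley and Friedl \cite{brodley}. Bahri et al.\ \cite{bahri} analyze nearest-neighbor filtering in a nonparametric setting. Kolossov et al.\ \cite{kolossov} study which examples to select with a surrogate model, and Lang et al.\ \cite{w2s} explain pseudolabel correction through expansion. Zhu et al.\ \cite{zhu} give minimax bounds under instance-dependent noise. These analyses are statistical. In our basic setting, empirical risk minimization already drives the true error to zero \cite{massart}, so the limits we find have a different source.

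The closest work concerns the complexity of learning Massart halfspaces, where the usual objective is to predict the \emph{noisy} label. Diakonikolas, Gouleakis and Tzamos \cite{dgt} reach error $\eta+\epsilon$ in polynomial time, and Chen et al.\ \cite{ckmy} do so with a halfspace. Diakonikolas and Kane \cite{dk} proved a statistical query lower bound of $\Omega(\eta)$, which Nasser and Tiegel \cite{nt} sharpened to $\eta$. For general algorithms, Diakonikolas, Kane, Manurangsi and Ren \cite{dkmr} proved an $\Omega(\eta)$ bound for small $\eta$ from subexponential LWE.

Our reduction builds on \cite{dkmr}. From it we take the idea of turning LWE samples into widening intervals along a hidden direction, removing thin pieces near their edges, and passing to polynomial features. The Gaussian lifting of lattice samples comes from \cite{clwe,gvv}. An exact tradeoff requires a reduction that loses no constant factor and allows every class proportion, including proportions above one half. Lemma~\ref{lem:hide} provides one. As a by-product it improves the $\Omega(\eta)$ of \cite{dkmr} to $\eta$, for every $\eta<1/2$.

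\section{Subset Selection Methods for Bounded Noise}\label{sec:methods}

Our algorithms use one published result.

\begin{fact}[\cite{dgt}]\label{fact:dgt}
Given independent examples of a halfspace with $\eta$-bounded noise, one can compute, in time $\poly(d,b,1/\epsilon)$, an efficiently evaluable classifier $h$ such that $\P[h(X)\ne Z]\le\eta+\epsilon$ with probability at least $1-\epsilon$.
\end{fact}

\textbf{Agreement rule.}
Train $h$ as in Fact~\ref{fact:dgt}, and fix $0\le\rho\le(1-r)/2$. Keep every target with $Z=h(X)$. For a target with $Z\ne h(X)$, keep its weak label with probability $r+\rho$, replace the label by $h(X)$ with probability $\rho$, and otherwise discard it.

For $\rho=0$ this is selection, and for $\rho=(1-r)/2$ it is relabeling. It uses no true labels. To curate a single dataset, split it in two and treat each half as the training set for the other.

\subsection{Agreement Squares the Error Odds}

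Let $D=\P[Z\ne h(X)]$ and $v=\P[Z=Y\ne h(X)]$. The event $h(X)\ne Y$ is determined by $X$, so bounded noise gives $\P[Z=h(X)\ne Y]\le rv$. Hence
\begin{equation}\label{eq:rule}
\begin{aligned}
\P[\text{a wrong label is output}]&\le rv+(r+\rho)(D-v)+\rho v=(r+\rho)D,\\
\text{coverage}&=1-(1-r-2\rho)D.
\end{aligned}
\end{equation}
The unobservable quantity $v$ cancels. Both bounds improve as $D$ decreases. At $\rho=0$ and $D=\eta$, the coverage is $(1-\eta)(1+r^2)$ and the error is at most $r^2/(1+r^2)$.

One might hope to do better by iterating the filter, by using neighbors, or by keeping only a small fraction of the data. The next section rules out all of these in the worst case.

\section{Theoretical Results: How Good Can Subset Selection Be?}\label{sec:theory}

Let $q$ be the least prime that is at least $n^8$. An \emph{LWE sample} with secret $s'\in\{\pm1\}^{n-1}$ is a pair $(a',\ip{a'}{s'}+e\bmod q)$, where $a'$ is uniform in $\Z_q^{n-1}$ and $e$ is an independent error.

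\begin{assumption}[Subexponential LWE]\label{asmp:lwe}
There are a constant $\kappa>1/2$ and an efficiently samplable error distribution on the integers in $[-n^3,n^3]$ with the following property. For a uniformly random secret, circuits of size $2^{n^\kappa}$ have advantage $o(1)$ in distinguishing independent LWE samples from uniform ones.
\end{assumption}

The usual error distribution is a discrete Gaussian with a negligible tail removed. The problem is due to Regev \cite{regev}, and reductions from uniform to binary secrets appear in \cite{blprs,micciancio}. For Gaussian errors of width $n^2$, say, the attacks we know take time $2^{n^{1-o(1)}}$.

Fix any constant $\alpha<1$. Call a procedure \emph{efficient} if it runs in time $\poly(d,b)$ and adaptively requests the true labels of at most $d^{\alpha}$ of its examples. Our algorithms request none.

\begin{theorem}[The precision/coverage curve]\label{thm:curve}
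Consider halfspaces with $\eta$-bounded noise. Put $r=\eta/(1-\eta)$, $\beta_0=(1-\eta)(1+r^2)$, and
\[
e^*(\beta)=\begin{cases}
\dfrac{r^2}{1+r^2},&0<\beta\le\beta_0,\\[3mm]
\dfrac12-\dfrac{1-r}{2\beta},&\beta_0\le\beta\le1.
\end{cases}
\]
\begin{enumerate}
\item[(a)] For all $\beta\in(0,1]$ and $\epsilon>0$, the agreement rule attains coverage at least $\beta-\epsilon$ and error at most $e^*(\beta)+\epsilon$ on every instance, in time $\poly(d,b,1/\epsilon)$. It only selects when $\beta\le\beta_0$, and it discards nothing when $\beta=1$. An end model with error at most $\min\{r,1/2\}+\epsilon$ can be found in the same time.
\item[(b)] Suppose Assumption~\ref{asmp:lwe} holds, and fix $\beta\in(0,1]$ and $\epsilon>0$. No efficient curation procedure has coverage at least $\beta$ and error at most $e^*(\beta)-\epsilon$ on every instance. No efficient prediction procedure has coverage at least $\beta$ and error at most $\min\{r,1/2\}-\epsilon$ on every instance.
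\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{apdx:values}.
\end{proof}

We turn to a general noise model. Let $\cP$ be the set of joint laws of $(Y,Z)$ under which $Z$, given $Y=y$, has a law in $C_y$ whenever $y$ has positive probability. Write $P_Z$ for the marginal law of $Z$ under $P$. For $\sigma\in\{\pm1\}$, define
\[
\cP_\sigma=\{P\in\cP:\ P_Z\in C_\sigma\}.
\]
These sets are nonempty, compact and convex. A law in $\cP_+$ describes a population that may contain negatives, but whose weak signals could have come from positives alone.

Call the model \emph{regular} if every point of $\conv(C_+\cup C_-)$ outside $C_+\cup C_-$ lies on a hyperplane that strictly separates $C_+$ from $C_-$. Every model with $|\cZ|=2$ is regular, and so is every pair of single points. So are the model of Corollary~\ref{cor:many} and all models defined by constraints
\[
Y\cdot\E\Big[\sum_j w_{ij}Z_j\ \Big|\ X\Big]\ge\theta_i>0,\qquad i=1,\dots,m,
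\]
on arbitrarily dependent votes $Z_j\in\{-1,0,1\}$ (Lemma~\ref{lem:regular}).

\begin{theorem}[What efficient procedures can learn]\label{thm:general}
Fix a noise model and $\epsilon>0$. Distances between laws are in total variation.
\begin{enumerate}
\item[(a)] If the model is regular, there is a $\poly(d,b)$-time algorithm that uses only weak signals and, with probability at least $1-\epsilon$, outputs a classifier $h$ with the following property. The law of $(h(X),Y,Z)$ is within $\epsilon$ of a law under which $(Y,Z)$, given $h=\sigma$, has a law in $\cP_\sigma$ for both $\sigma$.
\item[(b)] Suppose Assumption~\ref{asmp:lwe} holds, and let $P\in\cP_+\cup\cP_-$. Regularity is not required. There is a sequence of random instances, with $d\to\infty$ and $b\le d$, each of which has its law of $(Y,Z)$ within $\epsilon$ of $P$. For every efficient procedure and all large $d$ in the sequence, the outcome law averaged over the instance is within $\epsilon$ of a law of the following form. The pair $(Y,Z)$ has law $P$. In curation, $A$ is a randomized function of $Z$ alone. In prediction, $A$ is independent of $(Y,Z)$.
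\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{apdx:upper}--\ref{apdx:hide}.
\end{proof}

The two parts match for every loss. Below, an \emph{optimal} value is the infimum, over efficient procedures, of the worst value over instances. The corollaries are proved in Appendix~\ref{apdx:values}.

\begin{corollary}[Every loss]\label{cor:loss}
Under Assumption~\ref{asmp:lwe}, for a regular model and any real loss $\ell(y,z,a)$, the optimal expected loss in curation is
\[
\max_{P\in\cP_+\cup\cP_-}\ \sum_z\min_a\sum_y P(y,z)\,\ell(y,z,a).
\]
The optimal end model error is $\min\{1/2,\ \max_\sigma\max_{P\in\cP_\sigma}P(Y\ne\sigma)\}$.
\end{corollary}

When $C_+$ and $C_-$ are polytopes, these values are computed by linear programs. The squaring of the odds persists for several labeling functions.

\begin{corollary}[Several labeling functions]\label{cor:many}
Fix $K$ and $\eta_1,\dots,\eta_K\in(0,1/2)$. Let $Z\in\{\pm1\}^K$, where vote $j$ is wrong with probability at most $\eta_j$ given $X$ and the other votes. Put $R=\prod_j\eta_j/(1-\eta_j)$. Under Assumption~\ref{asmp:lwe}, the optimal end model error is $\min\{R,1/2\}$. For every required coverage $0<\beta<\prod_j(1-\eta_j)$, the optimal curation error is $R^2/(1+R^2)$.
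\end{corollary}

For comparison, keeping the unanimous examples without looking at $X$ guarantees error odds $R$. For worst-case precision in polynomial time, a linearly separable representation is thus worth exactly one more independent copy of all the labeling functions.

\begin{corollary}[Predicting the noisy label]\label{cor:noisy}
Under Assumption~\ref{asmp:lwe}, for all $0<\eta<1/2$ and $\epsilon>0$, no polynomial-time learner achieves expected error $\P[h(X)\ne Z]\le\eta-\epsilon$ on all halfspace instances with $\eta$-bounded noise. This holds even under the promise $\P[Y\ne Z]\le\epsilon$.
\end{corollary}

For statistical query procedures that use no true labels, all of these lower bounds hold without Assumption~\ref{asmp:lwe} (Appendix~\ref{apdx:sq}).

\subsection{Discussion}

\textbf{Why is discarding easier than correcting?}
Suppose an $\eta$ fraction of the weak labels in some region are negative. They may all be mistakes. They may instead all be correct labels of a negative subpopulation that is hard to locate. On the instance that is hardest for relabeling, each of them is correct with probability one half. The positive labels in the region are nearly all correct in every one of these cases. Selection can give up the ambiguous examples, while relabeling has to guess.

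\textbf{Can the end model inherit this precision?}
In the worst case it cannot, even if it may abstain on a constant fraction of inputs. Selection combines $h(X)$ with the example's own weak label, which is unavailable at test time. Under Assumption~\ref{asmp:lwe}, Theorem~\ref{thm:curve} gives a threshold at $\eta=1/3$. Below it, an efficient end model beats chance on the true labels by a constant on every instance. From $1/3$ on, none does.

\textbf{How much does conditional independence matter?}
Suppose the error probability of a binary weak label varies within $[\eta_0,\eta]$. Corollary~\ref{cor:loss} gives optimal end model error
\begin{equation}\label{eq:interval}
\min\Big\{\frac12,\ \frac{\eta-\eta_0}{1-\eta-\eta_0}\Big\}.
\end{equation}
This vanishes only when the noise rate is constant.

\textbf{Would a validation set help?}
The lower bounds allow $d^\alpha$ true labels for any $\alpha<1$. On the other hand, $O(d)$ true labels suffice to learn a halfspace to any constant error by linear programming. Up to the exponent $\alpha$, true labels improve the worst-case guarantees only once there are enough of them to do without weak supervision.

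\section{Limitations and Conclusion}

Under subexponential LWE, we have found the exact polynomial-time tradeoff between precision and coverage for halfspaces with bounded noise, and the optimal risk for every loss in regular noise models. These are worst-case results. They limit what the cut statistic can guarantee, but they do not predict its behavior on a benchmark, and they do not explain the gains in end model accuracy reported in \cite{lang}. Such an explanation has to use more about the data than linear separability and bounded noise. Selection can also remove most of a minority subpopulation, so high precision does not imply that a subset is representative.

The algorithm of Theorem~\ref{thm:general}(a) is polynomial for each fixed model and $\epsilon$; we prove polynomial dependence on $1/\epsilon$ only in Theorem~\ref{thm:curve}. For models that are not regular we prove only the lower bound. We treat only two classes. With three classes, even input-independent noise can be hard for statistical query learners \cite{dmrt}, and we do not determine the tradeoff there.

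\appendix
\section{Proofs from Section~\ref{sec:theory}}

\subsection{Proof of Theorem~\ref{thm:general}(a)}\label{apdx:upper}

We refine a partition of $\R^d$ until the law of $Z$ in almost every cell is close to $C_+$ or to $C_-$. The potential argument is of the kind used in tree boosting and multicalibration \cite{km,hkrr}. In this subsection, distances between laws of $Z$ alone are Euclidean.

\paragraph{Constants.}
By compactness, there is $\delta>0$ such that every $P\in\cP$ whose marginal $P_Z$ is within $3\delta$ of $C_\sigma$ is within total variation $\epsilon/2$ of $\cP_\sigma$. Let $F$ be the compact set of points of $\conv(C_+\cup C_-)$ at distance at least $\delta$ from $C_+\cup C_-$.

Affine functions on the simplex are linear. So regularity gives, for each $p\in F$, a vector $c\in\R^{\cZ}$ with $\ip cp=0$ and
\begin{equation}\label{eq:separate}
y\ip{c}{p'}\ge1\qquad\text{for all }y\in\{\pm1\},\ p'\in C_y.
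\end{equation}
By compactness there is a finite list of vectors satisfying \eqref{eq:separate} such that each $p\in F$ has $|\ip cp|\le1/4$ for some $c$ in the list. Let $M\ge2$ bound their Euclidean norms, and put $T=\lceil64M^2/\epsilon\rceil$. None of these objects depends on $d$ or on the instance.

\paragraph{Algorithm.}
For a cell $S\subseteq\R^d$, let $p_S$ be the law of $Z$ given $X\in S$. By convexity, the law of $(Y,Z)$ given $X\in S$ lies in $\cP$. Start with one cell. In each of $T$ rounds, process every cell that is not frozen as follows.
\begin{enumerate}
\item Estimate its mass to within $\epsilon2^{-T}/16$. If the estimate is below $\epsilon2^{-T}/8$, freeze the cell as \emph{small}.
\item Otherwise estimate $p_S$ by $\hat p$, to within $\min\{\delta,1/(8M)\}$. If $\hat p$ is within $2\delta$ of some $C_\sigma$, freeze the cell with label $\sigma$.
\item Otherwise $p_S\in F$. Choose $c$ in the list minimizing $|\ip{c}{\hat p}|$, so that $|\ip c{p_S}|\le1/2$. Replace $Z$ by a random sign with mean $c(Z)/M$. By \eqref{eq:separate}, this is a label for the true halfspace with noise bounded by $(1-1/M)/2$. Apply Fact~\ref{fact:dgt} within $S$, with excess error $1/(8M)$, to obtain a classifier $g$ with
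\[
\E[g(X)c(Z)\mid X\in S]\ge3/4.
\]
Split $S$ according to $g$.
\end{enumerate}
The classifier $h$ returns the label of the cell containing its input, and $+1$ on cells without a label.

The number of cells is bounded by a constant, and every cell that passes step 1 has mass bounded below by a constant. Using fresh samples, all the estimates and all the calls to Fact~\ref{fact:dgt} therefore succeed with probability at least $1-\epsilon$ in time $\poly(d,b)$.

\paragraph{Analysis.}
Consider a split, and let $S'$ be the child containing a random $X\in S$. Then $\E|\ip{c}{p_{S'}}|\ge3/4$, so $\E|\ip c{p_{S'}-p_S}|\ge1/4$. Since $\E p_{S'}=p_S$,
\[
\E\|p_{S'}\|_2^2-\|p_S\|_2^2=\E\|p_{S'}-p_S\|_2^2\ge\frac1{16M^2}.
\]
The potential $\sum_S\P[X\in S]\,\|p_S\|_2^2$ lies in $[0,1]$, and the total mass split in a round is nonincreasing. The mass split in the last round is thus at most $16M^2/T\le\epsilon/4$. There are at most $2^T$ small cells, so they have total mass at most $\epsilon/4$.

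Every other cell has a label $\sigma$, and its law of $(Y,Z)$ is within $\epsilon/2$ of $\cP_\sigma$. In each cell, replace the law of $(Y,Z)$ by a nearest member of $\cP_\sigma$, where $\sigma$ is the value of $h$ on the cell. This changes the law of $(h,Y,Z)$ by at most $\epsilon$. Convexity of $\cP_\sigma$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:general}(b)}\label{apdx:lower}

Negate the last coordinate of an LWE sample, and put $s=(s',1)$. A sample is then a vector $a\in\Z_q^n$ whose first $n-1$ coordinates are uniform and which satisfies $\ip sa=-e\bmod q$. The next lemma is proved in Appendix~\ref{apdx:hide}.

\begin{lemma}[Hiding a subpopulation]\label{lem:hide}
Fix $0<\lambda<\lambda'<1$. There is a $\poly(n)$-time randomized map from $a\in\Z_q^n$ to a pair $(x,\tau)\in\mathbb{Q}^n\times\{\pm1\}$ with the following properties for large $n$.
\begin{enumerate}
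\item[(i)] If $a$ is uniform, the law of $(x,\tau)$ is within $o(1)$ of a product law with $\P[\tau=-1]=\lambda$.
\item[(ii)] If $a$ is an LWE sample with secret $s$, the law of $(x,\tau)$ is within $2^{-\Omega(n)}$ of a law $D_s$. There is a function $f_s$, computable in polynomial time given $s$, that is the sign of a polynomial of degree $O(\sqrt n\log n)$. Under $D_s$,
\[
\P[\tau=-1]=\lambda+o(1),\qquad \P[f_s(x)\ne\tau]=o(1),
\]
and, for every $x$ in the support,
\[
\P[\tau=-1\mid x]=1\ \text{ if }f_s(x)=-1,\qquad
\P[\tau=-1\mid x]\le\lambda'\ \text{ if }f_s(x)=+1.
\]
\end{enumerate}
All bounds are uniform in $s$.
\end{lemma}

By symmetry, assume $P\in\cP_+$. Let $\lambda'=P(Y=-1)$, and let $p_\pm\in C_\pm$ be the conditional laws of $Z$. Disjointness gives $\lambda'<1$. If $\lambda'=0$, take $X$ constant, $Y=+1$ and $Z\sim p_+$; the claim is then immediate. Otherwise choose $\lambda\in(0,\lambda')$ with $\lambda'-\lambda<\epsilon/2$, and apply Lemma~\ref{lem:hide}.

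\paragraph{The instance.}
Let $\Phi(x)$ list all monomials up to a degree $\Theta(\sqrt n\log n)$ that bounds the degree of $f_s$. Its dimension $d_0$ is superpolynomial in $n$ and at most $2^{O(\sqrt n\log^2n)}$. Its coordinates have $\poly(n)$ bits, and $f_s$ is a halfspace in $\Phi(x)$.

Fix an integer $L\ge1$ with $(L+1)(1-\alpha)\ge2$. Put $B=d_0^L$ and $d=Bd_0$, so that $d^\alpha\le B/d_0$. Divide the $d$ coordinates into $B$ blocks, and draw independent secrets $s_1,\dots,s_B$. To generate an example, choose a uniform block $i$, draw $(x,\tau)\sim D_{s_i}$, and draw $Z\sim p_\tau$. Let $X$ equal $\Phi(x)$ in block $i$ and zero elsewhere. Then $Y=f_{s_i}(x)$ is a halfspace in $X$.

This is an instance of the model. Where $Y=-1$, the law of $Z$ given $X$ is $p_-$. Where $Y=+1$, it lies on the segment from $p_+$ to $(1-\lambda')p_++\lambda'p_-=P_Z$, and both endpoints belong to $C_+$. The law of $(Y,Z)$ is within $\epsilon/2+o(1)$ of $P$.

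\paragraph{The reduction.}
Fix an efficient procedure. Given challenge samples, choose the blocks of all $2N$ examples and a uniform target $I$. Let $i^*$ be the block of $I$. Generate the examples in block $i^*$ by applying Lemma~\ref{lem:hide} to the challenge samples. Generate all other examples in the same way from secrets that we choose ourselves.

Run the procedure with its time bound enforced, and answer label requests outside block $i^*$. If it requests a label in block $i^*$, stop and give $I$ a fixed default action. Output $(\tau_I,Z_I,A_I)$. The running time is $\poly(d)\le2^{n^\kappa}$ for large $n$. The output lies in a fixed finite set. By Assumption~\ref{asmp:lwe}, its laws under the two kinds of challenge are therefore within $o(1)$ of each other.

Suppose the challenge consists of LWE samples. Up to total variation $2N\cdot2^{-\Omega(n)}=o(1)$, we can couple the experiment with a complete run on our random instance, in which $I$ is independent of the run. Since $N/B\ge d_0$, a Chernoff bound shows that every block contains at most $2N/B$ targets, except with probability $Be^{-d_0/3}=o(1)$. The complete run requests labels in at most $B/d_0$ blocks. So we stop early with probability at most $2/d_0+o(1)$. Also $\tau_I=Y_I$ with probability $1-o(1)$. The output law is thus within $o(1)$ of the averaged outcome law.

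Suppose the challenge is uniform. Then $(x_I,\tau_I,Z_I)$ is independent of all the other randomness. By Lemma~\ref{lem:hide}(i), up to total variation $o(1)$, the point $x_I$ is also independent of $(\tau_I,Z_I)$. Hence $A_I$ is a randomized function of $Z_I$ in curation, and is independent of $(\tau_I,Z_I)$ in prediction. The law of $(\tau_I,Z_I)$ is within $\epsilon/2+o(1)$ of $P$. Comparing the two cases proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}\label{apdx:hide}

We call $\tau$ the \emph{type}. Both types will have $\ip sx$ in a short interval near an integer $k$, and the lengths of the intervals will grow with $|k|$. For typical $k$ the two intervals are disjoint. The positive interval grows slightly faster, so for large $|k|$ it contains the negative one. Both types are spread nearly uniformly, so the odds of the negative type on the overlap barely exceed its prior odds.

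Throughout, every $o(1)$ is uniform in the secret and in all other variables.

\paragraph{Parameters.}
Choose a constant $\gamma\in(0,1]$ with $(1+\gamma)\lambda/(1-\lambda)<\lambda'/(1-\lambda')$. Set
\[
T=\lceil\sqrt n\log n\rceil,\quad T'=\lceil8T/\gamma\rceil,\quad
\Delta=n^{-2},\quad \omega=\frac{\Delta}{4T},\quad \mu=n^{-3},\quad \nu=\frac{\mu}{2n}.
\]
Put $w_k=(1+\gamma)\omega|k|$, $\Delta_+=0$ and $\Delta_-=\Delta$. Define
\begin{align*}
\Theta_+&=[-(1+\gamma)\omega,\ (1+\gamma)\omega],\\
\Theta_-&=\{\theta\in[-\omega,\omega]:\ |\Delta+k\theta-w_k|>3\mu\ \text{ for all integers }1\le|k|\le T'\}.
\end{align*}
The part of $[-\omega,\omega]$ that is removed has length at most $\sum_{1\le|k|\le T'}6\mu/|k|=O(\mu\log n)=o(\omega)$. Therefore
\begin{equation}\label{eq:lengths}
|\Theta_+|/|\Theta_-|=1+\gamma+o(1).
\end{equation}
Let $\psi(v)=e^{-|v|/\nu}/(2\nu)$ be the Laplace density, and let $W(v)=\sum_{k\in\Z}\psi(v-k)$. Let $G$ be the density of $\mathcal N(0,(\log n)I_n)$, and let $\mathbf e_n$ be the last coordinate vector.

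\paragraph{The map.}
We first describe it with real numbers.
\begin{enumerate}
\item Draw $U$ uniformly from $[0,1)^n$ and $V\sim\psi$. Put $u=(a+U)/q+V\mathbf e_n\bmod 1$.
\item Set $\tau=-1$ with probability $\lambda$, and $\tau=+1$ otherwise. Draw $\theta$ uniformly from $\Theta_\tau$.
\item Draw $x$ from the set $(1+\theta)(u+\Z^n)+\Delta_\tau\mathbf e_n$, with probabilities proportional to $G(x)$.
\end{enumerate}
No step uses the secret. The value of $\theta$ is not output.

\paragraph{Densities.}
If $a$ is uniform, then $u$ is uniform on the torus. If $a$ is an LWE sample, the first $n-1$ coordinates of $u$ are uniform, and
\[
\ip su=V+\xi\bmod1,\qquad \xi=(\ip sU-e)/q,\qquad |\xi|\le(n+n^3)/q=o(\nu).
\]
Here $V$ is independent of $\xi$ and of those coordinates. A shift by $\xi$ changes $\psi$ by a factor between $e^{-|\xi|/\nu}$ and $e^{|\xi|/\nu}$. So $u$ has density $(1+o(1))W(\ip su)$.

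Let $G_1$ be the density of $\mathcal N(0,\log n)$. For every real $c$, Poisson summation gives
\[
\Big|(1+\theta)\sum_{j\in\Z}G_1\big((1+\theta)j+c\big)-1\Big|
\le2\sum_{j\ge1}e^{-2\pi^2j^2(\log n)/(1+\theta)^2}=O(n^{-2}).
\]
The normalizing sum in step 3 is a product of $n$ such sums, so it equals $(1+o(1))(1+\theta)^{-n}$. The map from $x$ to $u$ has Jacobian $(1+\theta)^{-n}$, and these two factors cancel.

If $a$ is uniform, it follows that $x$ has density $(1+o(1))G(x)$ given $(\tau,\theta)$. This proves (i). If $a$ is an LWE sample, write $t=\ip sx$. The density of $x$ given $(\tau,\theta)$ is then
\begin{equation}\label{eq:density}
(1+o(1))\,G(x)\,W\Big(\frac{t-\Delta_\tau}{1+\theta}\Big).
\end{equation}
As a function of $t$, the last factor has period $1+\theta<2$ and mean one. Under $G$, the variable $t$ has law $\mathcal N(0,n\log n)$, whose density decreases with $|t|$. Summing over periods gives
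\begin{equation}\label{eq:tail}
\P[|t|>T]\le2\,\P\big[|\mathcal N(0,n\log n)|>T-2\big]=o(1).
\end{equation}

\paragraph{A typical event.}
Let $\mathcal E$ be the event that $\|x\|_\infty\le n$ and that $(t-\Delta_\tau)/(1+\theta)$ is within $n\nu$ of an integer $k$. The first condition fails with probability $2^{-\Omega(n)}$, by \eqref{eq:density} and the bound $W\le\poly(n)$. The second can fail only if $|V|>(n-1)\nu$, which has probability $e^{-(n-1)}$. Let $D_s$ be the law of $(x,\tau)$ conditioned on $\mathcal E$.

On $\mathcal E$, the offset $\zeta=t-k$ satisfies
\begin{equation}\label{eq:offset}
|\zeta-(\Delta_\tau+k\theta)|\le(1+\theta)n\nu\le\mu.
\end{equation}
Since $|k|\le2n^2$ and $|\theta|\le2\omega$, we have $|k\theta|\le1/T$. Thus $\zeta=o(1)$, and $k$ is the integer nearest to $t$. In particular, $x$ determines both $k$ and $\zeta$.

\paragraph{The classifier.}
Define $f_s(x)=\sign Q(\ip sx)$, where
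\[
Q(t)=\prod_{|k|\le T'}\big(t-k-w_k-\tfrac32\mu\big)\big(t-k-\tfrac14\big).
\]
The degree is $4T'+2=O(\sqrt n\log n)$. On $\mathcal E$, we have $f_s(x)=-1$ exactly when $|k|\le T'$ and $\zeta>w_k+\frac32\mu$.

For the positive type, \eqref{eq:offset} gives $\zeta\le w_k+\mu$, so $f_s(x)=+1$. Hence $f_s(x)=-1$ implies $\tau=-1$.

For the negative type, consider $\Delta+k\theta-w_k$. It equals $\Delta>3\mu$ when $k=0$. Its absolute value exceeds $3\mu$ when $1\le|k|\le T'$, by the definition of $\Theta_-$. When $|k|>T'$, it is at most $\Delta-\gamma\omega|k|\le-\Delta<-3\mu$. In every case we also have $\zeta\ge\Delta-\omega|k|-\mu>-w_k+2\mu$. By \eqref{eq:offset}, a point of negative type therefore satisfies exactly one of the following:
\begin{align}
&|k|\le T'\text{ and }\zeta>w_k+2\mu, &&\text{in which case }f_s(x)=-1;\label{eq:outside}\\
&|\zeta|<w_k-2\mu, &&\text{in which case }f_s(x)=+1.\label{eq:inside}
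\end{align}
If $|k|\le T+1$, then $\Delta+k\theta-w_k\ge\Delta-3\omega(T+1)>3\mu$, so \eqref{eq:outside} holds. Together with \eqref{eq:tail}, this gives $\P[f_s(x)\ne\tau]=o(1)$.

\paragraph{The posterior.}
Fix $x$ in the support with $f_s(x)=+1$. If \eqref{eq:inside} fails, the negative type has conditional probability zero. Suppose \eqref{eq:inside} holds, which forces $k\ne0$. Put
\[
v_\tau(\theta)=\frac{t-\Delta_\tau}{1+\theta}-k,\qquad
J_\tau=\int_{\Theta_\tau}\psi(v_\tau(\theta))\,\mathbf 1[|v_\tau(\theta)|\le n\nu]\,d\theta .
\]
For $|v|\le n\nu$ we have $W(v)=(1+o(1))\psi(v)$. By \eqref{eq:density}, the joint density of $(x,\tau)$ under $D_s$ is $(1+o(1))\,\P[\tau]\,G(x)\,J_\tau/|\Theta_\tau|$.

On the interval $\Theta_+\supseteq\Theta_-$, each function $v_\tau$ is monotone, and
\[
|v_\tau'(\theta)|=\frac{|t-\Delta_\tau|}{(1+\theta)^2}=(1+o(1))|k|.
\]
Changing variables gives $J_-\le(1+o(1))/|k|$. At the endpoints of $\Theta_+$, the function $v_+$ takes the values $(\zeta\mp w_k)/(1+\theta)$. By \eqref{eq:inside}, these have opposite signs and absolute values greater than $\mu>n\nu$. So $v_+$ covers all of $[-n\nu,n\nu]$, and $J_+=(1+o(1))/|k|$. Using \eqref{eq:lengths}, for large $n$,
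\[
\frac{\P[\tau=-1\mid x]}{\P[\tau=+1\mid x]}\le(1+\gamma+o(1))\frac{\lambda}{1-\lambda}<\frac{\lambda'}{1-\lambda'} .
\]

\paragraph{Finite precision.}
Round each coordinate of $x$ to a multiple of $2^{-n}$, both in the map and in $D_s$. On $\mathcal E$, the value $t$ is at distance at least $\mu/2$ from every root of $Q$, so rounding does not change $f_s(x)$. The conditional probabilities after rounding are averages of those before it, over points with the same value of $f_s$. Their bounds are therefore preserved.

Finally, $\Theta_-$ is a union of polynomially many explicit intervals, and step 3 draws $n$ independent one-dimensional discrete Gaussians. With $\poly(n)$ bits of precision and truncated tails, the rounded output can be sampled in polynomial time to within total variation $2^{-n}$. \qed

\subsection{Computing the optimal values}\label{apdx:values}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
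Let $V$ be the displayed value. For each $\sigma$, the minimax theorem gives a randomized map from signals to actions whose expected loss is at most $V$ under every law in $\cP_\sigma$. Compute $h$ by Theorem~\ref{thm:general}(a), and apply the map for $\sigma=h(X)$. The expected loss is at most $V+O(\epsilon)$. Conversely, apply Theorem~\ref{thm:general}(b) to a maximizing $P$. Every efficient procedure has loss at least $V-O(\epsilon)$ on average over the random instance, and hence on some instance.

For the end model, let $\lambda^*=\max_\sigma\max_{P\in\cP_\sigma}P(Y\ne\sigma)$. The classifier $h$ has error at most $\lambda^*+O(\epsilon)$, and a fair coin has error $1/2$. Each $\cP_\sigma$ is convex and contains a law with $Y\equiv\sigma$. So some $\cP_\sigma$ contains a law with $P(Y\ne\sigma)=\min\{\lambda^*,1/2\}$. Under that law, every prediction independent of $Y$ has at least this error. Apply Theorem~\ref{thm:general}(b).
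\end{proof}

To obtain \eqref{eq:interval}, note that $\cP_+$ contains a law with $P(Y=-1)=\lambda$ exactly when $(1-\lambda)\eta_0+\lambda(1-\eta)\le\eta$. The set $\cP_-$ is symmetric.

\begin{proof}[Proof of Corollary~\ref{cor:many}]
Put $r_j=\eta_j/(1-\eta_j)$ and $\pi=\prod_j(1-\eta_j)$. Let $z^+,z^-$ be vote vectors that differ only in coordinate $j$, where they equal $+1$ and $-1$. The set $C_+$ is defined by all the inequalities
\begin{equation}\label{eq:facets}
r_jp(z^+)-p(z^-)\ge0,
\end{equation}
and $C_-$ is its mirror image. On $C_-$ we have $p(z^+)\le r_jp(z^-)$, so the left side of \eqref{eq:facets} is nonpositive there. By Lemma~\ref{lem:regular} below, the model is regular.

\emph{Upper bounds.} Write $\mathbf 1$ for the all-positive vote. The chain rule shows that every $p\in C_+$ has $p(\mathbf1)\ge\pi$ and $p(-\mathbf1)\le R\pi\le Rp(\mathbf1)$. The mirror statements hold for $C_-$. For $P\in\cP_+$, we get
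\[
\pi P(Y=-1)\le P(-1,-\mathbf1)\le P_Z(-\mathbf1)\le R\pi .
\]
So $P(Y=-1)\le R$, and Corollary~\ref{cor:loss} gives the upper bound for the end model.

For curation, keep a unanimous example with its unanimous label if it agrees with $h$. Keep it with probability $R$ if it disagrees with $h$. Discard all other examples. Under $P\in\cP_+$ and $h=+1$, the coverage is $P_Z(\mathbf1)+RP_Z(-\mathbf1)\ge\pi$. The probability of a wrong label is
\[
P(-1,\mathbf1)+RP(+1,-\mathbf1)\le RP(-1,-\mathbf1)+RP(+1,-\mathbf1)=RP_Z(-\mathbf1).
\]
Since $P_Z(-\mathbf1)\le RP_Z(\mathbf1)$, this is at most $R^2/(1+R^2)$ times the coverage. The case $h=-1$ is symmetric. Apply Theorem~\ref{thm:general}(a).

\emph{Lower bounds.} Let $p^\pm$ be the laws of independent votes with error rates exactly $\eta_j$ when the true label is $\pm1$. Then $R\le p^-(z)/p^+(z)\le1/R$ for all $z$. For $0\le\lambda\le R$, define a probability law by
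\begin{equation}\label{eq:family}
P_\lambda(-1,z)=\lambda p^-(z),\qquad P_\lambda(+1,z)=p^+(z)-\lambda p^-(z).
\end{equation}
The left side of \eqref{eq:facets} is zero at $p^+$ and nonpositive at $p^-$, so it is nonnegative at $p^+-\lambda p^-$. The marginal law of $Z$ is $p^+$. Hence $P_\lambda\in\cP_+$.

For $\lambda=\min\{R,1/2\}$, any label chosen independently of $Y$ is wrong with probability at least $\lambda$. For $\lambda=R/(1+R^2)$ and every $z$,
\[
P_\lambda(Y=-1\mid Z=z)=\lambda\frac{p^-(z)}{p^+(z)}\in\Big[\frac{R^2}{1+R^2},\ \frac1{1+R^2}\Big].
\]
So any label chosen from $Z$ alone is wrong with probability at least $R^2/(1+R^2)$. Both statements remain true conditionally on not discarding. Theorem~\ref{thm:general}(b) transfers them to efficient procedures with coverage at least $\beta$, up to an error $O(\epsilon/\beta)$ that can be made arbitrarily small.
\end{proof}

\begin{lemma}\label{lem:regular}
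Suppose each $C_y$ is defined within the simplex by inequalities $\ip cp\ge0$, each of which satisfies $\ip cp\le0$ for all $p\in C_{-y}$. Then the model is regular.
\end{lemma}
\begin{proof}
Let $p\notin C_+\cup C_-$. Take an inequality of $C_+$ that $p$ violates, and the negative of an inequality of $C_-$ that $p$ violates. This gives functionals $c,c'$, both nonnegative on $C_+$ and nonpositive on $C_-$, with $\ip cp<0<\ip{c'}p$. Since the sets are disjoint, compact and convex, some functional $c_0$ is positive on $C_+$ and negative on $C_-$. Add to $c_0$ the nonnegative multiple of $c$ or $c'$ that makes it vanish at $p$. The result still separates the sets strictly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
(a) For $\beta\le\beta_0$, take $\rho=0$ in \eqref{eq:rule}. For $\beta\ge\beta_0$, take $\rho=(\beta-\beta_0)/(2\eta)$. Note that $\beta_0=1-\eta+r\eta=1-r+2r\eta$. At $D=\eta$, the coverage in \eqref{eq:rule} is $\beta$, and the bound on the probability of a wrong label is $(\beta-1+r)/2$. Their ratio is $e^*(\beta)$. Both expressions in \eqref{eq:rule} are $1$-Lipschitz in $D$, and $\beta_0>1/2$, so the slack and the failure probability in Fact~\ref{fact:dgt} cost $O(\epsilon)$. For the end model, $(1-\eta)\P[h(X)\ne Y]\le D$. Use $h$ if $r\le1/2$, and a fair coin otherwise.

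(b) The lower bound $r^2/(1+r^2)$ for curation and the lower bound for prediction were proved above, in the case $K=1$, for every constant coverage. For $\beta\ge\beta_0$, use \eqref{eq:family} with $K=1$ and $\lambda=r/2$. Given $Z=-1$, either label is wrong with probability $1/2$. The event $Z=+1$ has probability $1-\eta$, and given this event either label is wrong with probability at least $r^2/2$. A rule that depends only on $Z$ and has coverage $\beta'$ therefore outputs a wrong label with probability at least
\[
\frac{\beta'}2-\frac{(1-\eta)(1-r^2)}2=\frac{\beta'-1+r}{2}.
\]
Its error is at least $1/2-(1-r)/(2\beta')$, which increases with $\beta'$.

Suppose an efficient procedure had coverage at least $\beta$ and error at most $e^*(\beta)-\epsilon$ on every instance. Both conditions are linear inequalities in the outcome law, so they would also hold after averaging over instances. This contradicts Theorem~\ref{thm:general}(b), applied with a sufficiently small tolerance.
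\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noisy}]
The law with $Z=Y$ and $P(Y=-1)=\eta$ belongs to $\cP_+$. Under this law, a prediction independent of $Z$ differs from $Z$ with probability at least $\eta$. Apply Theorem~\ref{thm:general}(b) with tolerance $\epsilon/2$.
\end{proof}

\subsection{Statistical query procedures}\label{apdx:sq}

A statistical query procedure \cite{kearns} adaptively asks for the means of $\poly(d)$ functions of $(X,Z)$ with values in $[-1,1]$. It receives each mean to within a tolerance $\delta\ge1/\poly(d)$. It then outputs a rule for acting on a fresh target. Its computation is unrestricted.

\begin{proposition}
For statistical query procedures that use no true labels, the conclusion of Theorem~\ref{thm:general}(b) holds without Assumption~\ref{asmp:lwe}, for some valid choice of query answers.
\end{proposition}
\begin{proof}
We use the instance of Appendix~\ref{apdx:lower} with one block, and a standard orthogonality argument \cite{szorenyi}. Composing a query with the randomized map $a\mapsto(X,\tau,Z)$ gives a function $\Z_q^n\to[-1,1]$.

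Let $L_s$ be the density of an LWE sample relative to the uniform law. Its Fourier transform is supported on the line spanned by $s$. Different secrets span different lines, because their last coordinates equal $1$. The functions $L_s-1$ are therefore orthogonal, and each has squared norm at most $q$. By Bessel's inequality, the mean of a given query differs from its mean under uniform $a$ by more than $\delta/2$ for at most $4q/\delta^2$ of the $2^{n-1}$ secrets.

Fix the procedure's randomness, and answer every query with its mean under uniform $a$. Append one query for each value of $(\tau,Z,A)$ under the resulting rule, with tolerance $1/d$. Since $\poly(d)=2^{o(n)}$, all these answers are valid for a $1-o(1)$ fraction of the secrets, even after the $2^{-\Omega(n)}$ change from the output of the map to $D_s$. For the remaining secrets, answer truthfully. The averaged outcome law is thus within $o(1)$ of the law of $(\tau,Z,A)$ under uniform $a$. That law has the required form by Lemma~\ref{lem:hide}(i).
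\end{proof}

\end{document}
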